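# UNIVERSAL ADAPTIVE ESTIMATION ON THE INTERPOLATION SCALE OF A COMPACTLY EMBEDDED BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be any Banach space that is dense in $L_2$ and whose unit ball is compact in $L_2$. For a signal in Gaussian white noise of known level, we prove that one estimator is asymptotically minimax, with the exact constant, on every bounded nonzero class defined by upper bounds for the distances to the balls of $X$. These classes include the balls of all real interpolation spaces between $L_2$ and $X$. The remainder term is non-asymptotic and does not depend on $X$. The same estimator is optimal in order on every interpolation space of this pair. For uniformly bounded distribution densities and spectral densities we obtain optimality in order, in the spectral case under a condition on the long lags. Under a doubling condition on the approximation error we construct adaptive confidence balls.

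## 1. Introduction.

The paper (Ostrovsky and Sirota, 2004) aims at one estimator that is optimal on every regular subspace compactly embedded in $L_2$, together with a confidence ball. Its classes are defined by the error of trigonometric approximation. Every compact set lies in such a class, but the larger class may have a much worse minimax rate. Thus the question of universality for general subspaces remains.

Adaptation with the exact constant is known where the geometry is explicit. For ellipsoids see (Efromovich and Pinsker, 1984) and (Cavalier and Tsybakov, 2001), and for Besov bodies (Zhang, 2005). For $\ell_p$ balls, with restrictions on the radius, see (Abramovich et al., 2006) and (Jiang and Zhang, 2009). Aggregation (Nemirovski, 2000), (Yang, 2000), (Catoni, 2004) handles any family that can be approximated by a sufficiently short list of classes.

For general sets the known results concern the order of the risk. It is governed by local entropy (Le Cam, 1973), (Birgé, 2006), (Neykov, 2023). Upper bounds on interpolation spaces generated by a dictionary appear in (Barron et al., 2008).

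**We show that every dense Banach space $X\subset L_2$ with compact unit ball has its own universal estimator in Gaussian white noise. It attains the exact minimax constant on all balls of all real interpolation spaces between $L_2$ and $X$, and the minimax order on all other interpolation spaces of this pair. No basis, entropy bound or regularity of the rate is assumed.**

To our knowledge, neither assertion was known for general $X$. They do not follow from aggregation alone. The first fails if the balls of $X$ are replaced by an arbitrary increasing family of convex sets. The second fails if $L_2$ is replaced by a second compactly embedded space.

The exact constant is proved only for Gaussian noise of known level. For bounded densities and spectra we prove optimality in order. The proofs establish existence and do not give a fast algorithm.

## 2. Problem statement. Denotations. Conditions.

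The unknown $f$ belongs to a Hilbert space $H$ with norm $\|\cdot\|$ and closed unit ball $U$. Put $\varepsilon^2=\sigma^2/n$, where $\sigma$ is known.

**W. White noise.** Here $H$ is $L_2[0,1]$ or an infinite-dimensional closed subspace of it. The coordinates of $f$ in an orthonormal basis are observed with independent $N(0,\varepsilon^2)$ errors.

**R. Regression.** We observe $y_i=f(x_i)+\sigma\xi_i$, $i\le n$, with independent standard Gaussian $\xi_i$. Here $H=\mathbb R^n$ and $\|f\|^2=n^{-1}\sum f^2(x_i)$.

**D. Distribution density.** We observe $n$ independent variables with density $1+f$ on $[0,1]$. Here $H=\{f\in L_2:\int f=0\}$.

**S. Spectral density.** We observe $n$ consecutive terms of a centered stationary Gaussian sequence with spectral density $1+f$ on $[0,1]$. Here $H=\{f\in L_2:f(1-x)=f(x)\}$.

In D and S we put $\sigma=1$ and assume $f\in\mathcal M=\{f\in H:-1\le f\le M\}$, with $M\ge1$ known. In W and R we put $\mathcal M=H$. In S let
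$$\omega_n(f)=\sum_{|k|>n/4}|c_k(f)|^2,$$
where $c_k$ are the Fourier coefficients. In the other problems $\omega_n=0$.

Throughout, $X$ is a Banach space, dense in $H$, whose unit ball $B$ is compact in $H$. In problem R this means an arbitrary norm on $\mathbb R^n$. Let $P_R$ be the metric projection onto $RB$, and put
$$d_f(R)=\|f-P_Rf\|,\qquad \rho(f,R)=d_f^2(R),\qquad R\ge0,$$
$$K_f=\{g\in H:\ \rho(g,R)\le\rho(f,R)\ \text{ for all }R\ge0\}.$$
A *body* is a compact convex set symmetric about zero. Since $K_f=\bigcap_R(RB+d_f(R)U)$ and $d_f(R)\to0$, each $K_f$ is a body.

A *class* is a nonempty bounded subset of $H$. We use two kinds.

- A class $K$ is *monotone* if $f\in K$ implies $K_f\subset K$.
- A class $K$ is *stable* if $TK\subset K$ for every linear operator $T$ of norm at most one in both $H$ and $X$.

Monotone classes are stable, because $\rho(Tf,R)\le\rho(f,R)$. Every interpolation space between $H$ and $X$ has an equivalent norm whose balls are stable (Bergh and Löfström, 1976, Chapter 2).

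**Example 1.** For any function $\theta\ge0$ the class
$$K(\theta)=\{f:\ \rho(f,R)\le\theta(R)\ \text{ for all }R\ge0\}$$
is monotone. Peetre's functional equals $\inf_R(d_f(R)+tR)$. Hence the balls of all spaces $(H,X)_{\alpha,q}$, and of $X$ itself, are monotone. One may take for $X$ a Hölder space, $BV[0,1]$, or the space generated by the closed symmetric convex hull of a compact dictionary with dense span.

**Example 2.** Let $H$ be Euclidean and $X=\ell_1$. Then $\inf_R(\rho(f,R)+2tR)=\sum h_t(f_i)$, where $h_t(x)=x^2$ for $|x|\le t$ and $h_t(x)=2t|x|-t^2$ otherwise. Integration against $t^{p-3}dt$ gives a multiple of $\sum|f_i|^p$ for $1<p<2$. So all $\ell_p$ balls with $1\le p\le2$ are monotone. The same holds for Schatten balls when $X$ carries the nuclear norm.

The minimax risk *in the Gaussian problem on $H$* is denoted by
$$V(n,K)=\inf_T\sup_{f\in K}{\bf E}\|T-f\|^2 .$$
Put
$$\Psi(n,f)=V(n,K_f),\qquad A(n,f)=\min_{R\ge0}\,[\rho(f,R)+V(n,RB)].$$
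Thus $\Psi$ is the minimax risk of a statistician who is given the entire curve $\rho(f,\cdot)$ as an upper bound. An estimator is *optimal in order* on a class if the ratio of its maximal risk to the minimax risk of the problem considered stays bounded as $n\to\infty$.

The letters $C,c$ denote positive constants. They are absolute in W and R and may depend on $M$ in D and S. They never depend on $X$.

We explain the idea informally. The curve $\rho(f,\cdot)$ cannot be estimated, because the far tail of $f$ is invisible. We cut $f$ at a radius where the block energy $\rho(f,R/2)-\rho(f,2R)$ is small. Choosing a block of least energy is the rule of Ostrovsky and Sirota; here it is applied to $f$ itself. At such a radius the tail is almost orthogonal to the whole ball $RB$. It then adds its squared norm to our risk, and we show that it adds as much to $\Psi$. For the remaining part $P_Rf$, only few essentially different curves can occur.

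## 3. Formulation of the main results.

**Theorem R.1 (exact constant).** *In problems W and R there is an estimator $\hat f$, depending only on $X$, $n$ and $\sigma$, such that for every $f\in H$*
$${\bf E}\|\hat f-f\|^2\le\Psi(n,f)+C\varepsilon^2\left(1+\Psi(n,f)/\varepsilon^2\right)^{9/10}.\tag{1}$$
*In problem W, for every monotone class $K\ne\{0\}$,*
$$\lim_{n\to\infty}\ \sup_{f\in K}{\bf E}\|\hat f-f\|^2\big/V(n,K)=1.\tag{2}$$

By (1), the ratio in (2) tends to one uniformly in $X$ and $K$ whenever $V(n,K)/\varepsilon^2\to\infty$. In Example 2 no other condition on the radius or the dimension is needed.

**Theorem R.2 (all interpolation spaces).** *In problems W and R the same estimator satisfies, for every stable class $K$,*
$$\sup_{f\in K}{\bf E}\|\hat f-f\|^2\le C\Big(\sup_{f\in K}A(n,f)+\varepsilon^2\Big)\le C'\big(V(n,K)+\varepsilon^2\big).\tag{3}$$
*In problem W it is optimal in order on every ball, centered at zero, of every interpolation space between $H$ and $X$.*

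**Theorem (D)(S).** *In problems D and S there is an estimator $\tilde f$, depending only on $X$, $M$ and $n$, such that for all $f\in\mathcal M$ and $x>0$*
$${\bf P}\Big(\|\tilde f-f\|^2>C\big[A(n,f)+\omega_n(f)+(1+x)\varepsilon^2\big]\Big)\le e^{-x}.\tag{4}$$
*Let $K\neq\{0\}$ be stable and bounded in the uniform norm. In problem S assume also that $\sup_K\omega_n=O(V(n,K))$. Then $\tilde f$ is optimal in order on $K\cap\mathcal M$, and the minimax risk there has the order $V(n,K)$.*

The condition in S holds, for instance, if $\sup_K\omega_n=O(1/n)$.

**Theorem N (limits of universality).**

*(a) There are two Hilbert spaces compactly embedded in $L_2$ such that, in problem W, no sequence of estimators is optimal in order on the unit balls of all interpolation spaces between them.*

*(b) If the sets $RB$ in the definition of $\rho$ are replaced by an arbitrary increasing sequence of bodies, then an estimator satisfying (1) need not exist, whatever the constant $C$.*

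## 4. Auxiliary results.

Multiply the norm of $H$ by $1/\varepsilon$. This changes neither $K_f$ nor stability, and the noise level becomes one. We use these units, and drop the argument $n$, except where $n$ is shown explicitly.

In the Gaussian problems we may assume that the path $Y_t=tf+W_t$, $0\le t\le1$, is observed, where $W$ is a cylindrical Wiener process. Indeed, the path can be simulated from $Y_1$, and conditional expectation removes randomization without increasing the risk. Let $V_t(F)$ be the minimax risk on $F$ for an observation of duration $t$, so that $V=V_1$.

The following tools are standard.

**Scaling.** We have $V_t(F)=t^{-1}V(\sqrt tF)$. Hence, if $F$ is star-shaped about zero,
$$V_t(F)\le V(F)/t\quad(t\le1),\qquad V(\lambda F)\le\lambda^2V(F)\quad(\lambda\ge1).\tag{5}$$
In particular $V(RB)$ is continuous and nondecreasing in $R$.

**Compactness principle.** *Let $\phi:F\to[0,\infty)$. Suppose that for each finite subset of $F$ and each $\delta>0$ some estimator has risk at most $\phi+\delta$ on that subset. Then one estimator has risk at most $\phi$ on all of $F$.*

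Indeed, fix $f_0\in F$. The laws ${\bf P}_f$ are equivalent. The estimators obeying the bounds at $f_0$ and at finitely many other points form a bounded, closed, convex subset of $L_2({\bf P}_{f_0};H)$. These sets are weakly compact and have the finite intersection property.

Consequently minimax estimators exist. By the finite minimax theorem, $V_t(F)$ is the supremum of the Bayes risks of finitely supported priors.

**Aggregation.** Let $\mu$ be a finitely supported prior and $m_t$ its posterior mean. Itô's formula gives
$$d\log\sum_g\mu_ge^{\langle g,Y_t\rangle-t\|g\|^2/2}=\langle m_t,dY_t\rangle-\tfrac12\|m_t\|^2dt.$$
Taking expectations, for any $f$,
$$G_f(t):=\int_0^t{\bf E}_f\|m_u-f\|^2du=-2\,{\bf E}\log\sum_g\mu_g\,e^{\langle g,W_t\rangle-t\|g-f\|^2/2}.\tag{6}$$
This is the identity of mismatched estimation; compare (Verdú, 2010). Keeping one term of the sum, we get for $\bar m=t^{-1}\int_0^tm_u\,du$
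$${\bf E}_f\|\bar m-f\|^2\le\min_g\Big[\|g-f\|^2+\frac2t\log\frac1{\mu_g}\Big].\tag{7}$$
This is the progressive mixture of (Yang, 2000) and (Catoni, 2004). We apply it conditionally, to estimators computed earlier, using a fresh time interval of length $t$. By the compactness principle, the resulting bound on risks extends to countable lists with fixed weights.

**Lower bounds.** For probability measures $P,Q$ and an event $E$,
$$P(E)\le\frac{KL(P,Q)+\log2}{\log(1/Q(E))}.\tag{8}$$
For a body $K$, let ${\bf N}(K,r)$ be the largest number of points of $K\cap rU$ with mutual distances greater than $r/4$. By homothety it does not increase with $r$. Since $KL({\bf P}_f,{\bf P}_0)\le\|f\|^2$, Fano's inequality gives:
$$r\ge1,\ \ \log{\bf N}(K,r)>4r^2\quad\Longrightarrow\quad\text{the minimax risk on }K\cap rU\text{ is at least }r^2/128.\tag{9}$$
The divergence bound, and hence (9), also holds in D and S when the functions of $K\cap rU$ are bounded by $1/2$. In D use the $\chi^2$ divergence. In S apply $\lambda-\log(1+\lambda)\le\lambda^2$ to the eigenvalues of the Toeplitz matrix of $f$.

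If $x_1,\dots,x_m$ have Gram matrix $\Gamma$, the Bayesian Cramér–Rao inequality (Van Trees, 1968), with prior density $\prod\cos^2(\pi\alpha_i/2)$, gives
$$V\Big(\Big\{\sum\alpha_ix_i:\ |\alpha_i|\le1\Big\}\Big)\ge{\rm tr}\,\Gamma(\Gamma+\pi^2I)^{-1}.\tag{10}$$
In particular $V(RB)\to\infty$ as $R\to\infty$ when $H$ is infinite-dimensional.

**Empirical coefficients.** In each problem there are an observable linear functional $\hat c$ and an element $f^\#$, with $\|f^\#-f\|^2\le\omega_n(f)$, such that
$${\bf P}\big(\hat c(h)-\langle f^\#,h\rangle\ge z\big)\le\exp\Big(-\frac{cz^2}{\|h\|^2+z}\Big),\qquad h\in\mathcal M-\mathcal M,\quad z>0.\tag{11}$$
In W and R take $\hat c(h)=\langle Y_1,h\rangle$. In D take $\hat c(h)=\sum h(\xi_i)$, where $\xi_i$ are the observations, and use Bernstein's inequality. In these cases $f^\#=f$.

In S choose a smooth even $\chi$, with $0\le\chi\le1$, equal to one on $[-1/4,1/4]$ and to zero outside $[-1/2,1/2]$. Put
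$$\hat c(h)=\sum_{i,j}\xi_i\xi_j\,c_{i-j}(h)\,\frac{\chi((i-j)/n)}{1-|i-j|/n}-n\int h,\qquad c_k(f^\#)=\chi(k/n)c_k(f).$$
The function $\chi(u)/(1-|u|)$ has an integrable Fourier transform. So the matrix of this quadratic form has operator norm at most $C\|h\|_\infty$. Its Hilbert–Schmidt norm is at most $C\|h\|$ in the present units, and the covariance matrix has norm at most $1+M$. The deviation inequality for Gaussian quadratic forms gives (11).

## 5. Proofs.

**Lemma 1.** *Let $p=P_Rf$.*

*(a) If $Q\le R$, then $\rho(f,Q)\ge\rho(f,R)+\|p-P_Qf\|^2\ge\rho(f,R)+\rho(p,Q)$. In particular $K_p\subset K_f$.*

*(b) If $g\in RB$, then*
$$0\le\|f-g\|^2-\|p-g\|^2-\rho(f,R)\le4[\rho(f,R/2)-\rho(f,R)].$$

*(c) A stable class containing $f$ contains $RB\cap d_f(R)U$.*

*(d) If $d_h(\lambda Q)\le\lambda d_f(Q)$ for all $Q$, then $h\in\lambda K_f$.*

**Proof.** Put $w=f-p$ and $a=\langle w,p\rangle=\max_{g\in RB}|\langle w,g\rangle|$. The middle expression in (b) equals $2\langle w,p-g\rangle$, which lies in $[0,4a]$. Taking $g=P_Qf$ proves (a). For $g=P_{R/2}f$ the expression is at least $a$. Hence $a\le\rho(f,R/2)-\rho(f,R)$, which proves (b).

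Part (c) is the rank-one argument familiar in interpolation theory. We may assume $w\ne0$. For $g\in RB\cap\|w\|U$, the operator $h\mapsto g\langle w,h\rangle/(\|w\|^2+a)$ has norm at most one in both spaces and sends $f$ to $g$. Part (d) follows from $d_{h/\lambda}(Q)=d_h(\lambda Q)/\lambda$. ∎

The next lemma is the method of Le Cam and Birgé in penalized form; compare (Barron, Birgé and Massart, 1999).

**Lemma 2.** *Let $j$ run over a set of nonnegative integers. Let $K_j$ be bodies and $r_j\ge2^j$ numbers with $\log{\bf N}(K_j,r_j)\le4r_j^2$. In each problem there are an estimator $\tilde f$ and an index $\hat\jmath$, with ${\rm dist}(\tilde f,K_{\hat\jmath})\le3r_{\hat\jmath}$, such that*
$${\bf P}\big(\|\tilde f-f\|^2+r_{\hat\jmath}^2>C(r_i^2+x)\big)\le e^{-x},\qquad x>0,$$
*whenever $f\in\mathcal M$, ${\rm dist}(f,K_i)\le r_i$ and $\omega_n(f)\le r_i^2$.*

**Proof.** If $z\in K_j$ and $s\ge2r_j$, then $K_j\cap(z+sU)\subset z+2(K_j\cap\frac s2U)$. So this set is covered by ${\bf N}(K_j,r_j)$ balls of radius $s/4$ with centers in $K_j$. Take a maximal subset of $K_j$ with mutual distances greater than $2r_j$. By iterating the covering, any ball of radius $s\ge r_j$ contains at most $e^{8r_js}$ of its points.

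Keep the points within $3r_j$ of $\mathcal M$ and project them onto $\mathcal M$. The resulting finite set $\Lambda_j$ has at most $e^{32r_js}$ points in any ball of radius $s\ge r_j$. Let $(\hat\jmath,\tilde f)$ minimize
$$\|g\|^2-2\hat c(g)+C_1r_j^2,\qquad g\in\Lambda_j.$$

There is $g^*\in\Lambda_i$ with $\|g^*-f\|\le3r_i$. For $g\in\Lambda_j$ put $h=g-g^*$ and $Z=\|h\|^2/2+C_1r_j^2$. The criterion at $(j,g)$ minus the criterion at $(i,g^*)$ is at least
$$Z-(32+C_1)r_i^2-2\big(\hat c(h)-\langle f^\#,h\rangle\big).$$
If $Z\ge2(32+C_1)r_i^2$, then by (11) this is nonpositive with probability at most $e^{-c'Z}$, where $c'$ does not depend on $C_1$.

The counting bound gives $\sum_{g\in\Lambda_j}e^{-c'\|h\|^2/4}\le e^{Cr_j^2}$. Thus $\sum_{j,g}e^{-c'Z/2}\le1$ for $C_1$ large enough. With probability at least $1-e^{-x}$, every pair with $Z\ge C(r_i^2+x)$ therefore loses to $(i,g^*)$. Only finitely many other pairs exist, so the minimum is attained and has the required property. ∎

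Apply the lemma to one body in a Gaussian problem. If $r\ge1$ and $\log{\bf N}(K,r)\le4r^2$, then $V(K+rU)\le C_0r^2$, with an absolute $C_0\ge1$. Together with (9), this gives for every body $K$
$$V(K+dU)\le C(V(K)+d^2+1),\tag{12}$$
$$r\ge1,\ \ V(K)>C_0r^2\quad\Longrightarrow\quad\log{\bf N}(K,r)>4r^2.\tag{13}$$

**Lemma 3.** *We have $\Psi(f)\le C(A(f)+1)$. If $K$ is stable and $f\in K$, then $A(f)\le C(V(K)+1)$. In D and S the last inequality also holds with the minimax risk of that problem in place of $V(K)$, provided the functions of $K$ are bounded by $1/2$.*

**Proof.** The first assertion follows from (12), since $K_f\subset RB+d_f(R)U$.

For the others choose $R$ with $\rho(f,R)=V(RB)=:d^2$, and put $r=d/\sqrt{2C_0}$. Then $A(f)\le4C_0r^2$, which suffices if $r<1$. If $r\ge1$, then (13) and (9) show that the minimax risk on $RB\cap rU$ is at least $r^2/128$. This set lies in $K$ by Lemma 1(c). ∎

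By Lemma 1(c), a stable class $K\ne\{0\}$ contains $RB$ for small $R$. Hence, in infinite dimension,
$$nV(n,K)\to\infty.\tag{14}$$

**Proof of Theorem (D)(S).** Choose $R_j$ with $V(R_jB)=4^j$, and put $K_j=R_jB$ and $r_j=12\cdot2^j$. By (9), Lemma 2 applies. If $i$ is the least index with $4^i>A(f)+\omega_n(f)$, then $\rho(f,R_i)\le A(f)$. This proves (4), and proves it in problem W as well.

By (4) and Lemma 3, the risk on $K\cap\mathcal M$ is at most a constant times $V(K)+1$. Conversely, choose $\lambda\le1$ so that the functions of $\lambda K$ are bounded by $1/2$. This class is stable and lies in $K\cap\mathcal M$. By Lemma 3, by (4) in problem W, and by (5), its minimax risk is at least
$$c\sup_{\lambda K}A-1\ \ge\ c'V(\lambda K)-C\ \ge\ c'\lambda^2V(K)-C.$$
It remains to use (14). ∎

We turn to the exact constant. In Lemmas 4–8 the problem is W. The first of them bounds the cost of an almost orthogonal tail.

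**Lemma 4.** *Let $p$ map a set $F\subset H$ onto a set $\Pi\subset H$. Suppose that*
$$\big|\,\|g-f\|^2-\|g-p(f)\|^2-a\,\big|\le\kappa\qquad\text{for all }f\in F,\ g\in\Pi.$$
*Then $V_t(F)\le V_s(\Pi)+a+2\kappa/(t-s)$ for $0<s<t\le1$.*

**Proof.** Take a finitely supported prior on $F$, and let $\mu$ be the law of $p(f)$. By (6), $|G_f(u)-G_{p(f)}(u)-ua|\le u\kappa$. Hence
$$G_f(t)-G_f(s)\le G_{p(f)}(t)-G_{p(f)}(s)+(t-s)a+2\kappa.$$
The prior mean of $G_{p(f)}(t)-G_{p(f)}(s)$ is the integral over $[s,t]$ of the Bayes risk of $\mu$. It is at most $(t-s)V_s(\Pi)$. So the estimator $(t-s)^{-1}\int_s^tm_u\,du$ has average risk at most the stated bound. Take the supremum over priors. ∎

To show that the tail adds as much to $\Psi$, we need a random direction that cannot be guessed.

**Lemma 5.** *Let $K$ be a body, $s\ge1$, $V(K)>C_0s^2$ and $0<\eta<1/4$. Put $q=e^{-\eta^2s^2}$. There is a finitely valued random vector $u$, with $\|u\|\le1$ and $(s/16)u\in K$, such that*
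$${\bf P}(\|u\|\le1-\eta^2)\le q,\qquad{\bf P}(\langle u,e\rangle>2\eta\|e\|)\le q\quad\text{for every }e\in H.$$

**Proof.** By (13), $K\cap sU$ contains a set $\Lambda_0$ of more than $e^{4s^2}$ points with mutual distances greater than $s/4$. Put $s_k=(1-\eta^2)^ks$ and $z_0=0$.

Suppose $\Lambda_k\subset z_k+s_kU$ with $z_k\in K$. If some ball of radius $s_{k+1}$ contains more than the fraction $q$ of $\Lambda_k$, let $\Lambda_{k+1}$ be this part, and let $z_{k+1}$ be the projection of the center onto $K$. Otherwise stop.

As long as $k\le4/\eta^2$, the set $\Lambda_k$ has at least two points. Then $s_k>s/8$, and so $k<(\log8)/\eta^2$. The process therefore stops at some $k$ with $s_k>s/8$.

Let $u=(x-z_k)/s_k$ with $x$ uniform on $\Lambda_k$. Then $(s_k/2)u\in K$, and every ball of radius $1-\eta^2$ has probability at most $q$. Finally, if $\|e\|=1$ and $\langle u,e\rangle>2\eta$, then $\|u-2\eta e\|^2\le1-4\eta^2\le(1-\eta^2)^2$. ∎

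For $v\ge1$ put $F_v=\{f:\Psi(f)\le v\}$. This set is star-shaped. Lemma 3, applied to $K_f$, and (4) in problem W give
$$A(f)\le C_2v\ \text{ on }F_v,\qquad V_t(F_v)\le Cv/t\quad(t\le1).\tag{15}$$
Let $v$ exceed a large absolute constant, and put
$$\eta=v^{-1/10},\qquad s^2=(C_2+1)v/\eta^4.$$
Choose $R_*$ with $V(R_*B)=2C_0s^2$. By (15), $\rho(f,R_*)\le C_2v$ on $F_v$.

**Lemma 6.** *If $f\in F_v$ and $R\ge R_*$, then*
$$\Psi(P_Rf)+\rho(f,2R)\le(1+C\eta)v.$$

**Proof.** Put $p=P_Rf$ and $b=d_f(2R)$. By Lemma 1(a) we may assume $b>0$. Take $u$ from Lemma 5 for the body $R_*B$. Since $b^2\le C_2v$, we have $b\le s/16$, and so $bu\in RB$. Fix $g\in K_p$; note that $g\in RB$.

*Step 1. With probability at least $1-\eta$, $g+bu\in\lambda K_f$, where $\lambda^2=1+6\eta$.*

Put $e(Q)=g-P_Qg$. By Lemma 1(a),
$$\|e(Q)-e(Q')\|^2\le|\rho(g,Q)-\rho(g,Q')|.$$
So the vectors $e(Q)$ of norm at most $b/\eta$ are covered by $2\eta^{-4}$ balls of radius $\eta b$. Apply Lemma 5 to the centers. Outside an event of probability $2\eta^{-4}q\le\eta$, all these vectors satisfy $\langle u,e(Q)\rangle\le2\eta\|e(Q)\|+2\eta b$. It follows that
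$$\rho(g+bu,Q)\le\|e(Q)+bu\|^2\le\lambda^2(\rho(g,Q)+b^2).$$
For $\|e(Q)\|>b/\eta$ the same bound follows from the Cauchy inequality.

If $Q\le R$, then $\rho(g,Q)+b^2\le\rho(p,Q)+\rho(f,R)\le\rho(f,Q)$. If $R\le Q\le2R$, then $\rho(g,Q)+b^2=b^2\le\rho(f,Q)$. If $Q\ge2R$, then $g+bu\in QB$. Thus $d_{g+bu}\le\lambda d_f$, and Lemma 1(d) applies.

*Step 2. An estimator for $g+bu$.*

At time $1-\eta$ take minimax estimators for $\lambda K_f$ and for $K_f+bU$. Aggregate them by (7) on the remaining interval. By (5) and (12), the resulting $T$ has risk at most $(1+C\eta)v$ on the first set and at most $Cv$ on the second. It does not depend on $g$. Averaging over $u$, we obtain for the signal $g+bu$
$${\bf E}\|T-g-bu\|^2\le(1+C\eta)v.$$

*Step 3. Removal of $bu$.*

Put $\Delta=T-g$, so that ${\bf E}\|\Delta\|^2\le Cv$. If the signal were $g$, independently of $u$, the event $\{\langle u,\Delta\rangle>2\eta\|\Delta\|\}$ would have probability at most $q$. The divergence between the two joint laws of $u$ and the data is at most $b^2/2$. By (8), the actual probability of the event is at most $\eta^2$. Hence
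$${\bf E}\langle u,\Delta\rangle\le3\eta({\bf E}\|\Delta\|^2)^{1/2}.$$
Also ${\bf E}\|u\|^2\ge1-C\eta$. Expanding the square in Step 2 gives
$${\bf E}\|T-g\|^2+b^2\le(1+C\eta)v.$$

A statistician who observes the signal $g$ can simulate $u$ and add $bu$ to the signal. Thus $T$ defines a randomized estimator on $K_p$. Taking the supremum over $g$ proves the lemma. ∎

The next lemma counts the curves $\rho(p,\cdot)$. The range of radii may be arbitrarily long, but only a short part of it matters.

**Lemma 7.** *Let $\Pi\subset\bar RB$ have diameter at most $\ell$. Let $0<\eta<1/4$ and $1/\eta\le\delta\le\ell$. Then $\Pi$ can be split into $N$ parts, with*
$$\log N\le\frac{C\ell}{\eta^2\delta}\,\log\frac{\ell\,(2+V(\bar RB))}{\eta},$$
*having the following property. For any $p,p^*$ in one part there is a point $p'$ of the form $P_Qp$ with $\|p-p'\|\le2\delta$ and $p'\in(1+2\eta)K_{p^*}$.*

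**Proof.** Fix $z\in\Pi$. Let $Q_0$ be the least $Q\ge0$ with $d_z(Q)\le\ell/\eta$. Put $z_0=P_{Q_0}z$ and $\ell'=2\ell/\eta$. For $Q<Q_0$ and any $p,p^*\in\Pi$,
$$d_{p^*}(Q)\ge\frac{\ell}{2\eta},\qquad d_p(Q)\le(1+2\eta)d_{p^*}(Q).\tag{16}$$
For $Q\ge Q_0$, both $d_p(Q)$ and $\|P_Qp-z_0\|$ are at most $\|p-z_0\|\le\ell'$.

*Step 1. New directions appear rarely.*

Let $Q_i$, $i\ge1$, be the least $Q$ for which some $x_i\in QB\cap\ell'U$ has distance at least one from $2Q_{i-1}B$. It exists by compactness of $B$ and density of $X$, and $Q_i>2Q_{i-1}$. Let $m$ be the number of $i\ge1$ with $Q_i\le2\bar R$.

If all $|\alpha_i|\le1$, then $\sum_{i<j}\alpha_ix_i\in2Q_{j-1}B$ and $\sum_{i\le m}\alpha_ix_i\in4\bar RB$. For the Gram matrix $\Gamma$ of $x_1,\dots,x_m$, successive orthogonalization gives
$$\det(I+\Gamma)=\prod_{j\le m}\Big(1+\min_\alpha\Big[\Big\|x_j-\sum_{i<j}\alpha_ix_i\Big\|^2+\sum_{i<j}\alpha_i^2\Big]\Big)\ge2^m.$$
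Let $k$ eigenvalues of $\Gamma$ exceed $1/2$. Then $2^m\le(3/2)^m(1+m\ell'^2)^k$. By (10) and (5), $k\le CV(\bar RB)$. Since $\log(1+y)\le\sqrt y$, we get
$$m\le C\big(\ell'\,V(\bar RB)\big)^2.$$

*Step 2. Between these radii all the curves are almost constant.*

Let $3Q_{i-1}\le Q<Q_i/2$. The vector $P_Qp-z_0$ lies in $2QB\cap\ell'U$, and $2Q<Q_i$. So it is within distance one of $2Q_{i-1}B$, whence
$$d_p(3Q_{i-1})\le d_p(Q)+1.$$
These intervals with $i\le m+1$, together with the intervals $[Q_i/2,3Q_i]$, $0\le i\le m$, cover $[Q_0,\bar R]$. Put a geometric grid of ratio $1+\eta$ on each of the latter, and add the points $3Q_i$.

We obtain a set $\mathcal G\subset[Q_0,\infty)$ of at most $C(m+1)/\eta$ points. For every $Q\in[Q_0,\bar R]$ there is $Q'\in\mathcal G$ with
$$Q'\le(1+\eta)Q,\qquad d_p(Q')\le d_p(Q)+1\quad\text{for all }p\in\Pi.$$

*Step 3. The partition.*

Classify $p$ by the nonincreasing sequence of integer parts of $d_p(Q')/(\eta\delta)$, $Q'\in\mathcal G$. There are at most $(|\mathcal G|+1)^{\ell'/(\eta\delta)}$ such sequences, which gives the bound on $N$. For $p,p^*$ in one part,
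$$d_p((1+\eta)Q)\le d_{p^*}(Q)+2\eta\delta,\qquad Q_0\le Q\le\bar R.\tag{17}$$

Let $Q^*$ be the least $Q$ with $d_{p^*}(Q)\le\delta$. By (16), $Q_0\le Q^*\le\bar R$. Put $p'=P_{(1+\eta)Q^*}p$. By (17), $\|p-p'\|\le2\delta$. For $Q<Q^*$, Lemma 1(a), (16) and (17) give
$$d_{p'}((1+\eta)Q)\le(1+2\eta)d_{p^*}(Q).$$
For $Q\ge Q^*$ the left side is zero. Apply Lemma 1(d). ∎

**Lemma 8.** *For all $v\ge1$, $V(F_v)\le v+Cv^{9/10}$.*

**Proof.** By (15) we may assume that $v$ is large. We use $\eta$ and $R_*$ as chosen before Lemma 6. Let $L=\lceil\eta^{-2}\rceil$ and $\bar R=4^LR_*$.

For $f\in F_v$ choose $R=R(f)$ among $4R_*,4^2R_*,\dots,4^LR_*$ to minimize
$$\tau=\rho(f,R/2)-\rho(f,2R).$$
The sum of these $L$ numbers is at most $C_2v$, so $\tau\le C_2\eta^2v$. Put $p(f)=P_Rf$.

From the interval $[0,\eta]$ compute a pilot estimator $z$ with risk at most $Cv/\eta$ on $F_v$, using (15). After rounding, it takes countably many values. With probability at least $1-\eta$ the true $f$ belongs to
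$$F(z)=F_v\cap(z+C\eta^{-1}\sqrt v\,U).$$

Fix $z$. Apply Lemma 7 to $p(F(z))$ with $\ell=C\sqrt v/\eta$ and $\delta=\eta^3\sqrt v$. Split $F(z)$ into cells according to three labels:

- the part containing $p(f)$;
- the radius $R(f)$;
- the integer part of $\rho(f,2R(f))/(\eta^2v)$.

By (5), $V(\bar RB)\le16^LCv/\eta^4$. Hence the logarithm of the number of cells is at most $C\eta^{-6}(L+\log v)\le C\eta^{-8}$.

In each cell fix one element $f^*$, and put $p^*=p(f^*)$ and $a=\rho(f^*,2R)$. For $f$ in the cell let $p'(f)$ be given by Lemma 7. All these points lie in $RB\cap(1+2\eta)K_{p^*}$. If $g$ is one of them, Lemma 1(b) gives
$$\big|\,\|g-f\|^2-\|g-p'(f)\|^2-a\,\big|\le5\tau+\eta^2v+C\delta\ell\le C\eta^2v.$$
By Lemma 4, (5) and Lemma 6,
$$V_{1-2\eta}(\text{cell})\le\frac{(1+2\eta)^2}{1-3\eta}\Psi(p^*)+a+C\eta v\le(1+C\eta)v.$$

From the increments on $[\eta,1-\eta]$ compute a minimax estimator for each cell, and one more estimator with risk at most $Cv$ on $F_v$. Aggregate them with equal weights on $[1-\eta,1]$. By (7), the conditional risk given $z$ is at most $(1+C\eta)v+C\eta^{-9}$ if $f\in F(z)$, and at most $Cv+C\eta^{-9}$ otherwise. The second case has probability at most $\eta$, and $\eta v=\eta^{-9}=v^{9/10}$. ∎

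**Proof of Theorem R.1.** Consider problem W. Put $t_k=1-2^{-k}$. By Lemma 8 and (5), for each integer $v\ge1$ there is an estimator $T_{k,v}$, available at time $t_k$, with risk at most $(v+Cv^{9/10})/t_k$ on $F_v$.

Let $S_1=0$. Obtain $S_{k+1}$ by aggregation on $[t_k,t_{k+1}]$, giving $S_k$ the weight $1-4^{-k}$ and $T_{k,v}$ the weight $4^{-k}/(v(v+1))$. By (7), the risk of $S_{k+1}$ exceeds that of $S_k$ by at most $C2^{-k}$. It exceeds that of $T_{k,v}$ by at most $C2^k(k+\log v)$.

Given $f$, take $v=\lfloor\Psi(f)\rfloor+1$ and $k$ with $\sqrt v<2^k\le2\sqrt v$. Then all $S_j$ with $j>k$ have risk at most $v+Cv^{9/10}$ at $f$. The compactness principle gives one estimator satisfying (1) for every $f$. On a monotone class $\Psi(f)\le V(K)$, so (2) follows from (14).

In problem R, pass to $H\oplus\ell_2$ with the unit ball $B\times\delta B'$. Here $B'$ is a compact ellipsoid with dense span inside the unit ball of $\ell_2$, and the additional observations are simulated. The class $K_{(f,0)}$ lies in $K_f\times\delta\|f\|_XB'$. Its minimax risk is therefore at most $\Psi(f)+\delta^2\|f\|_X^2$. Apply the result already proved, let $\delta\to0$, and use the compactness principle again. ∎

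**Proof of Theorem R.2.** Inequality (3) follows from (1) and Lemma 3. By (14), the term $\varepsilon^2$ is negligible in problem W. By (5), passing to an equivalent norm changes the minimax risk of a ball by a bounded factor. ∎

**Proof of Theorem N.** (a) Return to the original units, with $\sigma=1$. Arrange an orthonormal basis in blocks $e_{k,i}$, $1\le i\le m_k$. Put $n_0=1$. Choose successively $m_k$, then $q_k$, then $n_k>n_{k-1}$, so that
$$\log m_k\ge k(m_1+\dots+m_{k-1}+3),\qquad q_k\ge m_k\max\Big(\sqrt{n_{k-1}},\ \max_{l<k}q_l^{m_l}\Big),$$
$$a_kq_k^{m_k}\le n_{k-1}^{-1/2},\qquad\text{where }a_k^2=\frac{\log m_k}{2n_k}.$$
Let $B_0\supset B_1$ be the compact ellipsoids with semi-axes $a_kq_k^{i}$ and $a_kq_k^{-i}$ along $e_{k,i}$. The set $E_{k,i}=q_k^{-i}B_0\cap q_k^iB_1$ contains $a_ke_{k,i}$.

Take any sequence of estimators. By Fano's inequality, at sample size $n_k$ its risk is at least $a_k^2/4$ at some point $a_ke_{k,i_k}$. Let $K$ be the convex hull of the sets $E_{k,i_k}$, closed in the norm of $B_0$. It lies between a multiple of $B_1$ and $B_0$, and it is invariant under common contractions. So it is the unit ball of an interpolation space.

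Let $x\in E_{l,i_l}$, and consider its part in block $k$ with the coordinate $i_k$ omitted. The norm of this part is at most

- $q_l^{m_l}a_k/q_k$ if $l<k$;
- $\sqrt{m_k}\,a_k/q_k$ if $l=k$;
- $1/q_l$ if $l>k$.

Each bound is at most $n_k^{-1/2}$. Since $x\in B_0$, its part in all later blocks also has norm at most $n_k^{-1/2}$. Estimating only the earlier blocks and the coordinate $(k,i_k)$ gives
$$n_kV(n_k,K)\le m_1+\dots+m_{k-1}+3.$$
The ratio of the maximal risk to the minimax risk at $n_k$ is therefore at least $k/8$.

(b) Take unit noise in $\mathbb R^m$ and fix a large $a$. Form increasing symmetric convex hulls by adding the points $ae_1/2,\dots,ae_m/2$ one at a time, and then the points $ae_m,\dots,ae_1$.

Let $f=ae_k$ and $g\in K_f$. Then $g$ is within $a/2$ of the $k$-th hull, so its coordinates after $k$ have norm at most $a/2$. It also belongs to the first hull containing $f$, so its coordinates before $k$ have norm at most $a/2$. Thus $\Psi(ae_k)\le1+a^2/2$.

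Under the uniform prior on the points $ae_k$, the posterior probability of the true index tends to zero as $m\to\infty$. Hence the Bayes risk tends to $a^2$. For large $a$ this contradicts (1). ∎

## 6. Adaptive confidence intervals.

Confidence balls cannot adapt without some restriction on $f$ (Li, 1989), (Bull and Nickl, 2013). Ostrovsky and Sirota require the trigonometric tail to shrink by a fixed factor when the number of harmonics doubles. This is essentially the polished tail condition of (Szabó, van der Vaart and van Zanten, 2015). Weaker conditions for projection structures are studied in (Belitser, 2017) and (Belitser and Nurushev, 2019).

For a general space $X$ the corresponding condition needs no basis:
$$(\gamma):\qquad\rho(f,2R)\le\gamma\,\rho(f,R)\quad\text{for all }R\ge R^0.$$

**Theorem c.i.** *Consider problem W, D or S. Let $\gamma\in(0,1)$, $R^0\ge0$ and $x\ge1$ be given. There are an estimator $\tilde f$ and a radius $\hat r$ with the following property. For every $f\in\mathcal M$ with $\omega_n(f)\le x\varepsilon^2$, with probability at least $1-e^{-x}$,*
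$$\hat r^2\le C(\gamma)\big[A(n,f)+V(n,R^0B)+x\varepsilon^2\big],$$
*and, if $f$ satisfies $(\gamma)$, also $\|\tilde f-f\|\le\hat r$. The constant depends only on $\gamma$ and, in D and S, on $M$.*

**Proof.** Use the units of Section 4, and take $R_j,r_j$ from the proof of Theorem (D)(S). By (5), $R_{j+1}\ge2R_j$. Let $j_0$ be the least $j$ with $4^j\ge x$ and $R_j\ge R^0$. Apply Lemma 2 to the indices $j\ge j_0$.

Let $i$ be the least $j\ge j_0$ with $d_f(R_j)\le r_j$. If $i>j_0$, then $A(f)\ge4^{i-1}$. In either case,
$$r_i^2\le C(A(f)+V(R^0B)+x).$$
With probability at least $1-e^{-x}$ we have $\|\tilde f-f\|+r_{\hat\jmath}\le Cr_i$. On this event $d_f(R_{\hat\jmath})\le Cr_i$.

Suppose $(\gamma)$ holds and $\hat\jmath=i-l$ with $l\ge1$. Then
$$r_i/2<d_f(R_{i-1})\le\gamma^{(l-1)/2}d_f(R_{\hat\jmath})\le C\gamma^{(l-1)/2}r_i.$$
So $l$ is bounded in terms of $\gamma$, and $\|\tilde f-f\|\le C'(\gamma)r_{\hat\jmath}$. The same inequality is immediate if $\hat\jmath\ge i$. Take $\hat r=C'(\gamma)r_{\hat\jmath}$. ∎

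For a fixed $f\notin R^0B$ we have $V(n,R^0B)\le A(n,f)$ for all large $n$, so for fixed $x$ the squared radius has at most the order $A(n,f)$.

We do not claim that the exponent $9/10$ in (1) is the best possible. We do not know whether the exact constant can be attained on all stable classes at once.

## References

Abramovich F., Benjamini Y., Donoho D., Johnstone I. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 2006, v. 34, 584–653.

Barron A., Birgé L., Massart P. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 1999, v. 113, 301–413.

Barron A., Cohen A., Dahmen W., DeVore R. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008, v. 36, 64–94.

Belitser E. On coverage and local radial rates of credible sets. *Ann. Statist.*, 2017, v. 45, 1124–1151.

Belitser E., Nurushev N. General framework for projection structures. arXiv:1904.01003, 2019.

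Bergh J., Löfström J. *Interpolation Spaces. An Introduction.* Springer, 1976.

Birgé L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006, v. 42, 273–325.

Bull A., Nickl R. Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields*, 2013, v. 156, 889–919.

Catoni O. *Statistical Learning Theory and Stochastic Optimization.* Lecture Notes in Math. 1851, Springer, 2004.

Cavalier L., Tsybakov A. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 2001, v. 10, 247–282.

Efromovich S., Pinsker M. Learning algorithm for nonparametric filtering. *Automat. Remote Control*, 1984, v. 45, 1434–1440.

Jiang W., Zhang C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009, v. 37, 1647–1684.

Le Cam L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973, v. 1, 38–53.

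Li K.-C. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 1989, v. 17, 1001–1008.

Nemirovski A. Topics in non-parametric statistics. In: Lecture Notes in Math. 1738, Springer, 2000, 85–277.

Neykov M. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023, v. 69, 1244–1260.

Ostrovsky E., Sirota L. Universal adaptive estimations and confidence intervals in the nonparametric statistics. arXiv:math/0406535, 2004.

Szabó B., van der Vaart A., van Zanten H. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 2015, v. 43, 1391–1428.

Van Trees H. *Detection, Estimation, and Modulation Theory, Part I.* Wiley, 1968.

Verdú S. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, 2010, v. 56, 3712–3720.

Yang Y. Mixing strategies for density estimation. *Ann. Statist.*, 2000, v. 28, 75–87.

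Zhang C.-H. General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, 2005, v. 33, 54–100.
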